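# Confounded Rewards of Small Eluder Dimension under Linear Dynamics: Minimax Regret Exponent 4/7 with a Default Action and 2/3 Without

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous [2021] study linear MDPs in which an adversary adds a baseline to the rewards of each episode. They prove $\widetilde O(T^{3/4})$ regret over $T$ steps when the latent reward is linear and a known default action has zero latent reward. They suggest two extensions: richer latent rewards, and no default action. We determine the optimal exponent of $T$ for both. In the worst case over reward classes of polylogarithmic eluder dimension and metric entropy, the expected regret is $\widetilde\Theta(T^{4/7})$ with a default action and $\widetilde\Theta(T^{2/3})$ without one. For generalized linear rewards with a known link of slope in $[1/2,2]$ and smoothness $\alpha\ge1$, the worst-case exponents are $\max\{\frac12,\frac{2\alpha+2}{5\alpha+2}\}$ and $\frac{\alpha+1}{2\alpha+1}$. The lower bounds use many actions, but only two dimensions, two steps and a baseline that never changes. The upper bounds allow unknown linear dynamics and an adaptive adversary on finite state and action spaces of any size. They are polynomial in the dimension and horizon, but are not computationally efficient.

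## 1 Introduction

The feedback that a learning agent receives often contains a component that it cannot influence. A user may respond well to every message on one day and badly on the next. Anonymous [2021] model this by adding an adversarial baseline to the rewards of a linear Markov decision process (MDP). The baseline is fixed at the start of each episode, so it leaves the optimal policy unchanged. Their algorithm, ACVI, removes it by randomizing between a greedy action and a default action.

Their closing discussion proposes to keep this approach for nonlinear latent rewards by changing the regression step, and separately to dispense with the default action. Since the baseline adds only one unknown number per step, one might expect both extensions to admit $\sqrt T$ regret, as linear bandits with a baseline do [Krishnamurthy et al., 2018].

We show that this fails. Under a nonlinear link, a change in the baseline can cancel a change in the reward parameter on all actions but one. A model with two parameters then contains a search problem with polynomially many arms. The default action narrows the search because it reveals the baseline, but it is expensive to play. Balancing these costs gives the following exponents of $T$.

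| Latent reward | With a default action | Without |
|---|---|---|
| Polylogarithmic eluder dimension and entropy | $4/7$ | $2/3$ |
| Generalized linear, smoothness $1\le\alpha\le2$ | $\frac{2\alpha+2}{5\alpha+2}$ | $\frac{\alpha+1}{2\alpha+1}$ |
| Generalized linear, smoothness $\alpha\ge2$ | $1/2$ | $\frac{\alpha+1}{2\alpha+1}$ |

Each entry is a worst case over the classes or links in its row, with the dimension and horizon fixed and the number of actions unrestricted. Each is tight up to logarithms.

The lower bounds (Section 4) hold on instances that have $\widetilde O(\sqrt T)$ regret once the baseline is removed. The upper bounds (Sections 5 and 6) use posterior sampling and minimax duality. They rest on two ideas. First, each action is compared with the action of a second posterior sample, which costs only a constant factor in regret. Second, the default action is used only to confine the remaining unknown offset to a short interval.

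## 2 Related Work

**Confounding baselines in bandits.** Greenewald et al. [2017] introduced action-centering. Krishnamurthy et al. [2018] obtained $\widetilde O(d\sqrt T)$ regret for linear rewards without a default action, and Kirschner and Krause [2021] treated kernel rewards. These classes remain linear after a constant is added. Carranza et al. [2023] allow general classes with i.i.d. contexts, with regret that grows with the square root of the number of actions. Gaucher et al. [2022] prove a $T^{2/3}$ rate when the bias differs between two groups of actions. Our baseline is the same for all actions.

**Rewards known up to a constant.** The closest structural result is due to Wang et al. [2023], who study preference feedback. They bound the $\epsilon$-eluder dimension of a class with bounded constants added, losing a factor $1/\epsilon$. They also query comparisons with a fixed reference only where a confidence set is wide. We use versions of both ideas. Our construction shows that their factor $1/\epsilon$ is necessary up to logarithms, and that it reflects a real increase in regret. The exponent $\frac{\alpha+1}{2\alpha+1}$ is familiar from bandits with an *unknown* Hölder function of one variable [Kleinberg, 2004; Liu et al., 2021]. Here the link is known.

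**Linear MDPs.** Jin et al. [2020] analyze linear rewards, and Zhang et al. [2025] generalized linear rewards, without confounding. Liu et al. [2026] obtain square-root regret for adversarial linear rewards. A baseline can be absorbed into a linear reward, but not into a nonlinear one.

**Posterior sampling.** We build on posterior sampling for MDPs [Osband et al., 2013], random resampling times [Xu et al., 2022], and information-ratio analysis [Russo and Van Roy, 2016] with minimax duality [Bubeck et al., 2015; Lattimore and Szepesvári, 2019]. Decoupling inequalities for linear and eluder classes appear in Zhang [2022] and Foster et al. [2021], and our use of state coverage follows Xie et al. [2023].

## 3 Problem Setting

### 3.1 Episodic learning with a confounding baseline

There are $K\ge2$ episodes of $H$ steps, and $T=HK$. The state and action spaces $\mathcal S,\mathcal A$ are finite, and we write $z=(s,a)$. The transitions are
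$$P_h(s'\mid z)=\langle\phi(z),\mu_h(s')\rangle,$$
where $\phi(z)\in\mathbb R^d$ is known and $\mu_h$ is unknown. As usual, $\|\phi(z)\|\le1$ and $\|\sum_sV(s)\mu_h(s)\|\le\sqrt d\,\max_s|V(s)|$ for all $V$.

Before episode $k$, an adversary chooses the initial state $s_1^k$ and baselines $f_1^k,\dots,f_H^k\in[-1,1]$ as functions of the earlier states and actions. At step $h$ the agent observes the state, acts, and receives
$$Y_h^k=r_h(z_h^k)+f_h^k+\varepsilon_h^k .$$
The noise is independent, centered and 1-sub-Gaussian.

Let $V_h^\star,Q_h^\star$ be the optimal value functions for the latent rewards $r_h$, and let $\operatorname{gap}_h(s,a)=V^\star_h(s)-Q^\star_h(s,a)$. The baselines cancel from the regret within each episode, so
$$\operatorname{Regret}(K)=\mathbb E\sum_k\Big[V_1^\star(s_1^k)-\sum_hr_h(z_h^k)\Big]=\mathbb E\sum_{k,h}\operatorname{gap}_h(z_h^k).$$

### 3.2 Latent reward classes

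Each $r_h$ lies in a known class $\mathcal R$ of functions into $[-1,1]$. A *default action* is a known action $a_0$ with $r(s,a_0)=0$ for all $r\in\mathcal R$ and all $s$.

A point $z$ is $\epsilon$-independent of $z_1,\dots,z_n$ if some $r,r'\in\mathcal R$ satisfy $\sum_i(r-r')(z_i)^2\le\epsilon^2$ and $|(r-r')(z)|>\epsilon$. The $\epsilon$-eluder dimension is the greatest length of a sequence in which, for some $\epsilon'\ge\epsilon$, each point is $\epsilon'$-independent of its predecessors [Russo and Van Roy, 2013]. Fix a sup-norm $T^{-2}$-cover $\mathcal R_0\subseteq\mathcal R$. Let $D\ge1$ bound both $\log|\mathcal R_0|$ and the $(1/K)$-eluder dimension, and put $\iota=\log(2dT)$.

A *link* is a differentiable $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and $\frac12\le g'\le2$. Every link is called 1-smooth. Let $q=\lceil\alpha\rceil-1$. For $\alpha>1$, a link is *$\alpha$-smooth* if its first $q$ derivatives are bounded by 2 and $g^{(q)}$ is $(\alpha-q)$-Hölder with constant 2. The class $\mathcal R_g$ consists of the functions
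$$r_\theta(s,a)=g(\langle\phi(s,a),\theta\rangle)\,\mathbb 1\{a\ne a_0\},\qquad\|\theta\|\le\sqrt d,\quad|r_\theta|\le1 .$$
The indicator is omitted if there is no default action. For this class one can take $D=O(d\iota)$ [Russo and Van Roy, 2013]. The identity link gives the model of Anonymous [2021].

We write $x\lesssim y$ for $x\le C_\alpha(dDH\iota)^Cy$, where $C$ is absolute and $C_\alpha$ depends only on $\alpha$.

## 4 A Baseline Can Hide the Reward Parameter

**Theorem 1.** *For every $\alpha\ge1$ there are an $\alpha$-smooth link $g$ and $c>0$ such that the following holds for all large $K$. In each case below there is a feature map with $d=H=2$, three states and at most $K$ actions, on which every algorithm suffers the stated regret for some instance with rewards in $\mathcal R_g$.*

*(a) With a default action, $\operatorname{Regret}(K)\ge cK^{\max\{1/2,\,(2\alpha+2)/(5\alpha+2)\}}$.*

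*(b) Without one, $\operatorname{Regret}(K)\ge cK^{(\alpha+1)/(2\alpha+1)}/\log K$.*

*The instances have known dynamics, a fixed initial state, standard Gaussian noise, and baselines that do not depend on $k$.*

*Proof.* **The link.** Fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, support in $[-\frac12,\frac12]$ and $\varphi(0)=1$. For $n\ge10$ put
$$x_n=-\tfrac1n,\qquad\omega_n=2^{-n},\qquad\lambda_n=\tfrac1{4n^2},\qquad\epsilon_n=c_\alpha\omega_n^\alpha,$$
and define
$$g(x)=x+\sum_{n\ge10}\epsilon_n\,\varphi\Big(\frac{x-x_n}{\omega_n}\Big).$$
The intervals $[x_n-\lambda_n,x_n+\lambda_n]$ are disjoint, lie in $[-\frac18,0)$, and contain the supports of the respective bumps. For a small enough $c_\alpha\le1$, the link is $\alpha$-smooth (Appendix B).

**The instances.** Fix $n$ and drop it as a subscript. Fix $N\ge2$ with $N\omega\le\lambda$. The actions are $1,\dots,N$, together with $a_0$ in case (a). The states are $s_0,s_+,s_-$, and episodes start at $s_0$. Set
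$$\phi(s_0,j)=(1-j\omega,\ j\omega),\qquad\phi(s_+,\cdot)=(1,0),\qquad\phi(s_-,\cdot)=\phi(s_0,a_0)=(0,1),$$
$$\mu_h(s_+)=(1,0),\qquad\mu_h(s_-)=(0,1),\qquad\mu_h(s_0)=0 .$$
Instance $i\in[N]$ has
$$\theta_1=(x-i\omega,\ x-i\omega+1),\qquad\theta_2=(1,0),\qquad f_1^k=i\omega,\qquad f_2^k=0 .$$
Every $\langle\phi,\theta_h\rangle$ lies in $[-\frac18,1]$, and $g$ maps this interval to itself. So all the norm bounds hold.

We have $r_1(s_0,j)=x+(j-i)\omega+\epsilon\mathbb 1\{j=i\}$, $V_2^\star(s_+)=1$ and $V_2^\star(s_-)=0$. Therefore
$$Q_1^\star(s_0,j)=1+x-i\omega+\epsilon\mathbb 1\{j=i\},\qquad Q_1^\star(s_0,a_0)=0 .$$
Each action $j\neq i$ has gap $\epsilon\le\frac12$, and $a_0$ has gap at least $\frac12$. The first observation has mean
$$x+j\omega+\epsilon\mathbb 1\{j=i\}\quad\text{under action }j,\qquad i\omega\quad\text{under }a_0 .$$
The transitions and second observations carry no information about $i$.

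**Testing.** Let $m=\lceil\epsilon K\rceil$. Suppose that
$$8\epsilon^2K\le N\qquad\text{and, in case (a),}\qquad8(N\omega)^2m\le1 .\tag{1}$$
Let $\mathbb P_i$ be the law of the interaction in instance $i$, stopped once $a_0$ has been played $m$ times at $s_0$. Define $\mathbb P_0$ in the same way, with first observation means $x+j\omega$ and $0$. Let $n_i$ count the plays of action $i$ at $s_0$ before stopping. The chain rule gives
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_i)\le\tfrac12\big(\epsilon^2\,\mathbb E_0n_i+(N\omega)^2m\big),$$
where the last term is absent in case (b). By (1), the average over $i$ is at most $\frac18$.

Let $E_i$ be the event that $n_i>K/2$ and $a_0$ is played fewer than $m$ times at $s_0$. These events are disjoint, so Pinsker's inequality gives
$$\frac1N\sum_i\mathbb P_i(E_i)\le\frac1N+\frac14\le\frac34 .$$
Outside $E_i$, the gaps in instance $i$ sum to at least $\epsilon K/2$. Hence some instance has regret at least $\epsilon K/8$.

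**Parameters.** For (a) with $\alpha\le2$, take the largest $\omega_n\le\frac1{36}K^{-3/(5\alpha+2)}$ and $N=\lceil8K^{(2-\alpha)/(5\alpha+2)}\rceil$. Then $8\epsilon^2K\le N$ and
$$N\omega\le\tfrac14K^{-(\alpha+1)/(5\alpha+2)},\qquad m\le2K^{(2\alpha+2)/(5\alpha+2)} .$$
So (1) holds. Also $N\omega\le\lambda$ for large $K$, because $n=O(\log K)$. Finally, $\epsilon K$ has order $K^{(2\alpha+2)/(5\alpha+2)}$.

For (b), take the largest $\omega_n\le c'(K\log^2K)^{-1/(2\alpha+1)}$ and $N=\lfloor\lambda/\omega\rfloor$. Then $N$ has order $1/(\omega\log^2K)$, so (1) holds for small $c'$. Here $\epsilon K$ has order $K^{(\alpha+1)/(2\alpha+1)}(\log K)^{-2\alpha/(2\alpha+1)}$.

For (a) with $\alpha>2$, note that $g$ is the identity on $[0,\infty)$. Two actions with orthonormal features, zero baselines and $\theta_2=0$ give a two-armed Gaussian bandit. Its minimax regret is $\Omega(\sqrt K)$ [Lattimore and Szepesvári, 2020, Chapter 15]. ∎

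The baseline causes the increase over $\sqrt K$. Without it, action $j$ has value $r_1(s_0,j)$ plus a known number, and $r_1(s_0,j)$ is observed with noise. The eluder-dimension bound of Russo and Van Roy [2013] then gives $\widetilde O(\sqrt K)$ regret.

The functions $r_{\theta_1}+i\omega$ also show that adding constants raises the $(\epsilon/2)$-eluder dimension to at least $N-1$. For $\alpha=1$ and $N=\lfloor\lambda/\omega\rfloor$, this has order $1/(\epsilon\log^2(1/\epsilon))$.

## 5 Challenger-Centered Posterior Sampling

### 5.1 Reduction to a finite Bayesian problem

We first simplify the problem, at an additive cost of $O(H)$ in regret.

1. **Absorb the noise.** Let $B=2+\sqrt{2\log(2TK)}$. With probability at least $1-1/K$, all noise variables are at most $B-2$ in magnitude. Condition on them and on any randomness of the adversary, and add the noise to the baselines. The adversary is now deterministic and $|Y_h^k|\le B$.
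2. **Round the observations.** The agent replaces each $Y_h^k$ by a random element of $\{-B,B\}$ with the same mean. We keep the name $Y_h^k$.
3. **Round the rewards.** Replacing each $r_h$ by a nearest element of $\mathcal R_0$ changes the law of the interaction by at most $1/T$ in total variation. It changes the regret by $O(1)$.

An *environment* $M$ now consists of rewards in $\mathcal R_0$, linear dynamics and a deterministic adversary. The agent has finitely many deterministic strategies, so each $M$ defines a finite vector of regrets.

Suppose that every finitely supported prior on $M$ admits a strategy with Bayesian regret at most $R$. Then the convex hull of the regret vectors misses the open set where all coordinates exceed $R$. A separating hyperplane gives one randomized strategy with regret at most $R$ in every environment. It therefore suffices to treat a known, finitely supported prior.

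Let $\mathcal W$ be a Euclidean $(1/K)$-net of $\{w:\|w\|\le H\sqrt d,\ \max_z|\langle\phi(z),w\rangle|\le H\}$, contained in that set and of minimal size. Put $\Psi=(\mathcal R_0\times\mathcal W)^H$, so that $\log|\Psi|\lesssim1$. Each $\psi=(r_{\psi,h},w_{\psi,h})_h\in\Psi$ defines
$$Q_{\psi,h}(z)=r_{\psi,h}(z)+\langle\phi(z),w_{\psi,h}\rangle,\qquad V_{\psi,h}(s)=\max_aQ_{\psi,h}(s,a),\qquad V_{\psi,H+1}=0,$$
and greedy rules $\pi_{\psi,h}$. Let $\psi(M)$ consist of the rewards of $M$ and the net points nearest to $\sum_sV^\star_{h+1}(s)\mu_h(s)$. Write $\psi^\star=\psi(M)$ for the true environment. Then $|Q_{\psi^\star,h}-Q_h^\star|\le1/K$.

### 5.2 Estimating the latent reward

An *experiment* at a pair $z=(s_h,a)$ draws a fair sign $\sigma$, plays $a$ if $\sigma=1$ and $a_0$ otherwise, and records $R=2\sigma Y_h$. The conditional mean of $R$ is $r_h(z)$. This is the action-centering estimator of Greenewald et al. [2017].

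Let $(z_t,R_t)$ be the experiments run at step $h$ before episode $k$, and let $\hat r$ be their least-squares fit in $\mathcal R_0$. Define
$$\mathcal R_h^k=\Big\{r\in\mathcal R_0:\sum_t(r-\hat r)(z_t)^2\le\gamma\Big\},\qquad\gamma=32B^2\log(2T|\mathcal R_0|).$$
Given a tolerance $\ell\le2$, call $z$ *wide* if two members of $\mathcal R_h^k$ differ by more than $\ell$ at $z$. If $\ell=2$, no pair is wide, and the algorithm needs no default action.

### 5.3 The algorithm

**Algorithm 1** (input: the prior and $\ell$; put $p=1/(2H)$). In episode $k$:

1. Observe $s_1^k$. Let $\nu$ be the posterior law of $\psi^\star$.
2. Independently draw $\chi_0,\dots,\chi_H\sim\nu$ and $b_1,\dots,b_H\sim\operatorname{Bernoulli}(p)$. Make $\chi_0$ the *incumbent*.
3. Use a fair coin to label the episode *sampling* or *calibration*.
4. For $h=1,\dots,H$:
   - Let $z_h^0$ and $z_h^1$ pair $s_h$ with the greedy actions of the incumbent and of the *challenger* $\chi_h$, respectively.
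   - In a calibration episode, if either pair is wide, run an experiment at a wide one and finish the episode arbitrarily.
   - Otherwise play the action of $z_h^{b_h}$. If $b_h=1$, make $\chi_h$ the incumbent.

## 6 Regret Analysis

**Theorem 2.** *In the setting of Section 3, let $\mathcal R$ be any class and put $\alpha=1$, or let $\mathcal R=\mathcal R_g$ for an $\alpha$-smooth link $g$. There are algorithms with the following guarantees.*

*(a) With a default action, $\operatorname{Regret}(K)\lesssim K^{\max\{1/2,\,(2\alpha+2)/(5\alpha+2)\}}$.*

*(b) With or without one, $\operatorname{Regret}(K)\lesssim K^{(\alpha+1)/(2\alpha+1)}$.*

Since $D=O(d\iota)$ for $\mathcal R_g$, Theorems 1 and 2 give all the entries in the table.

### 6.1 Proof sketch

Fix a bin width $\omega$ with $1/K\le\omega\le\min\{1,\ell\}$. It appears only in the analysis. We prove
$$\operatorname{Regret}(K)\lesssim\sqrt{K\ell/\omega}+K\omega^\alpha+\ell^{-2}.\tag{2}$$
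The three terms pay for searching $\ell/\omega$ possible offsets, for the error within a bin, and for the experiments.

Let $\mathcal F_k$ contain everything seen or drawn up to step 1 of episode $k$ in Algorithm 1. Condition on $\mathcal F_k$ and consider a sampling episode. We use the following notation.

- $O$ is the record of its draws, coins, states, actions and observations.
- $I_k$ is the mutual information between $\psi^\star$ and $O$.
- $z_j=z_j^{b_j}$ is the pair played, and $z_j'=z_j^{1-b_j}$ is the other candidate.
- $L$ is the last step with $b_L=1$, or $0$ if there is none, and $\chi=\chi_L$ is the final incumbent.
- $\psi\sim\nu$ is a further independent draw, and $\tilde r_{\psi,j}=r_{\psi,j}-\mathbb E_{\xi\sim\nu}r_{\xi,j}$.

**What an episode reveals.** The baseline hides the level of the reward. It does not hide contrasts between the two candidates, or between final incumbents.

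**Lemma 1.** *For each step $j$ there are numbers $(c_\xi)_{\xi\in\Psi}$ with mean zero under $\nu$ such that*
$$\mathbb E\big(\tilde r_{\psi,j}(z_j)-\tilde r_{\psi,j}(z_j')\big)^2\lesssim I_k,\tag{3}$$
$$\mathbb E\big(\mathbb E[\tilde r_{\psi,j}(z_j)\mid\psi,L,\chi]+c_\psi\big)^2\lesssim I_k.\tag{4}$$

**Decoupling with an unknown offset.** Regret involves the error of a sample at its own greedy action. Lemma 1 controls the error of an independent sample. The next lemma passes from one to the other. It concerns a single step, whose index we omit.

**Lemma 2.** *Let $(\rho_\xi)_{\xi\in\Psi}$ be distributions on $\mathcal S$ with $\sum_s\max_\xi\rho_\xi(s)\le d$. For any functions $a'(s)$ and $y(s,a)$, put*
$$X_\xi(s,a)=r_\xi(s,a)-r_\xi(s,a'(s))-y(s,a).$$
*Suppose that for each $s\in\mathcal S_0\subseteq\mathcal S$, the values $r_\xi(s,a'(s))$ with $\xi\in\Psi_0\subseteq\Psi$ lie in an interval of length $\ell$. Draw $\chi,\psi\sim\nu$ independently, then $s\sim\rho_\chi$, and let $z=(s,\pi_\chi(s))$. Then*
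$$\mathbb E\big[|X_\chi(z)|\,\mathbb 1\{\chi\in\Psi_0,\ s\in\mathcal S_0\}\big]\lesssim\sqrt{(\ell/\omega)\,\mathbb EX_\psi(z)^2}+\omega^\alpha .$$

**Combining the steps.** Contrasts within a state are handled by Lemma 2. Contrasts across states have low rank because the dynamics are linear. Let $\Delta_k$ be the conditional regret of a sampling episode, and let $\kappa_k$ be the conditional probability that it meets a wide candidate. Let $u_k$ be the measure of uncertainty about the dynamics defined in Appendix B, which satisfies $\sum_k\mathbb Eu_k\lesssim1$.

**Lemma 3.** $\ \Delta_k\lesssim\sqrt{(\ell/\omega)I_k}+\sqrt{u_k}+\omega^\alpha+\kappa_k+1/K$.

Summing over episodes gives (2). Appendices B–E contain the full proofs.

### 6.2 Comparison with other bounds

ACVI has regret $\widetilde O(T^{3/4})$ for linear rewards with a default action. Theorem 2 has a smaller exponent for every class of polylogarithmic $D$, even without a default action. With one, it gives $\widetilde O(\sqrt T)$ for every 2-smooth link, including the identity. ACVI has the advantage of running in polynomial time.

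For general classes, the two extreme choices of $\ell$ in (2) both give $K^{2/3}$. The choice $\ell=\omega$ relies on the default action for all the accuracy, as action-centering does. The choice $\ell=2$ searches over all offsets. The optimal rate $K^{4/7}$ comes from using both: the default action locates the offset to within $K^{-2/7}$, and comparisons between candidates do the rest.

## 7 Discussion

A baseline that does not affect the optimal policy can still change the minimax regret exponent of a finite-dimensional model. For generalized linear rewards, the smoothness of the link determines the worst-case loss. With a default action, the loss disappears exactly at smoothness 2. Without one, it persists at every finite smoothness.

Three limitations remain. The upper bounds use exact posteriors and minimax duality, so they give no efficient algorithm. We have not optimized their dependence on $d$, $D$ and $H$. The lower bounds use constructed links and a number of actions that can grow with $K$, so particular links or small action sets may be easier.

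# Supplementary Materials

## A Glossary

| Symbol | Meaning |
|---|---|
| $M$, $\psi^\star$, $\nu$ | Environment, its rounded parameter, and the posterior of that parameter |
| $\chi$, $\psi$ | Final incumbent, and an independent draw from $\nu$ |
| $L$ | Last step at which the incumbent is replaced |
| $z_j$, $z_j'$ | Played and unplayed candidates |
| $\ell$, $\omega$ | Tolerance for wide pairs, and bin width |
| $I_k$, $\kappa_k$ | Information gain, and probability of a wide candidate |
| $\mathcal C_k$, $\delta_k$ | Confidence set of environments, and posterior mass outside it |
| $P_hV(z)$, $\lVert v\rVert_A$ | $\sum_sP_h(s\mid z)V(s)$, and $\sqrt{v^\top Av}$ |

## B Properties of the model

**The link in Theorem 1.** The $i$-th derivative of the $n$-th bump has size $O(c_\alpha\omega_n^{\alpha-i})$, and the bumps have disjoint supports. Thus $\frac12\le g'\le2$ away from $0$ when $c_\alpha$ is small. The $n$-th bump has height at most $2^{-n}$ and distance at least $1/(2n)$ from $0$, so $g'(0)=1$.

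For $\alpha>1$, the series of derivatives up to order $q$ converge uniformly, and these derivatives of $g$ are bounded by 2 for small $c_\alpha$. By scaling, the $q$-th derivative of each bump is $(\alpha-q)$-Hölder with constant $O(c_\alpha)$. Any two points meet at most two bumps, so the same holds for $g^{(q)}$.

**The inverse link.** For any $\alpha$-smooth link, $G=g^{-1}$ satisfies
$$\Big|G(y+t)-\sum_{i=0}^qG^{(i)}(y)\,t^i/i!\Big|\le C_\alpha|t|^\alpha.\tag{5}$$
For $\alpha=1$ this is the Lipschitz property. Otherwise $G^{(q)}$ is a polynomial in $1/g',g'',\dots,g^{(q)}$, evaluated at $G$. These functions are bounded and $(\alpha-q)$-Hölder, so Taylor's theorem gives (5).

**State coverage.** Choose pairs $z^{(1)},z^{(2)},\dots$ whose features form a basis of maximal volume for the span of all features. By Cramer's rule, every feature has coefficients in $[-1,1]$ in this basis. Hence $P_h(s\mid z)\le\sum_iP_h(s\mid z^{(i)})$, and
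$$\sum_s\max_zP_h(s\mid z)\le d.\tag{6}$$

**Eluder counting** [Russo and Van Roy, 2013]. Let $\epsilon\ge1/K$. Suppose that for each $t\le n$ some $r,r'\in\mathcal R$ satisfy $|(r-r')(z_t)|>\epsilon$ and $\sum_{i<t}(r-r')(z_i)^2\le b$. Then
$$n\le(b/\epsilon^2+1)D.\tag{7}$$
To see this, distribute the points in order among $\lfloor b/\epsilon^2\rfloor+1$ lists. Each new point is $\epsilon$-independent of some list and can be appended to it. No list can then exceed length $D$.

**Confidence sets.** Let $\mathcal V$ consist of the functions $s\mapsto r(s,\pi_{\xi,h}(s))$ and the coordinates of $s\mapsto\phi(s,\pi_{\xi,h}(s))$, for all $r\in\mathcal R_0$, $\xi\in\Psi$ and $h$. They are bounded by 1, and $\log|\mathcal V|\lesssim1$. With sums over earlier sampling episodes $\tau$, put
$$\Lambda_h^k=I+\sum_\tau\phi(z_h^\tau)\phi(z_h^\tau)^\top,\qquad\hat w_h^k(V)=(\Lambda_h^k)^{-1}\sum_\tau\phi(z_h^\tau)V(s_{h+1}^\tau).$$
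Let $\mathcal C_k$ be the set of environments that pass two tests:

1. $r_h\in\mathcal R_h^k$ for all $h$.
2. For all $h<H$ and $V\in\mathcal V$,
$$\Big\|\hat w_h^k(V)-\sum_sV(s)\mu_h(s)\Big\|_{\Lambda_h^k}\le\sqrt d+\sqrt{d\log(1+K)+2\log(2T|\mathcal V|)} .$$

Fix the true environment. Test 2 is the ridge confidence bound of Abbasi-Yadkori et al. [2011, Theorem 2], applied with 1-sub-Gaussian noise and a weight vector of norm at most $\sqrt d$. By a union bound, it fails with probability at most $1/(2K)$.

For test 1, the errors $e_t=R_t-r_h(z_t)$ are conditionally $2B$-sub-Gaussian. The exponential supermartingale and a union bound show that, with probability at least $1-1/(2K)$, for all $h$, all $r\in\mathcal R_0$ and all sample sizes,
$$\sum_te_t\,(r-r_h)(z_t)\le\tfrac14\sum_t(r-r_h)(z_t)^2+\gamma/4 .$$
The least-squares fit satisfies $\sum_t(\hat r-r_h)(z_t)^2\le2\sum_te_t(\hat r-r_h)(z_t)$. Together these give $r_h\in\mathcal R_h^k$.

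Thus $\delta_k=\Pr(M\notin\mathcal C_k\mid\mathcal F_k)$ satisfies $\mathbb E\delta_k\le1/K$. Suppose $M,M'\in\mathcal C_k$, and $V$ is a linear combination of members of $\mathcal V$ whose coefficients have $\ell_1$ norm $\lesssim1$. Then test 2 and Cauchy–Schwarz give
$$|(P_h^M-P_h^{M'})V(z)|\lesssim\|\phi(z)\|_{(\Lambda_h^k)^{-1}}.\tag{8}$$

Finally, define
$$u_k=\delta_k+\sum_h\mathbb E\Big[\|\phi(z_h)\|^2_{(\Lambda_h^k)^{-1}}\ \Big|\ \mathcal F_k,\ \text{sampling}\Big].$$
For each $h$, the squared norms sum to at most $2d\log(1+K)$ over the sampling episodes [Abbasi-Yadkori et al., 2011, Lemma 11]. Each episode is a sampling episode with probability $\frac12$, so $\sum_k\mathbb Eu_k\lesssim1$.

## C Proof of Lemma 1

**Lemma 4.** *Let $F_\xi(O)$, for $\xi\in\Psi$, be functions bounded by $C$. Let $U$ be a function of $O$.*

*(i) $|\mathbb EF_{\psi^\star}(O)-\mathbb EF_\psi(O)|\le C\sqrt{2I_k}$.*

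*(ii) If $\mathbb E[F_{\psi^\star}(O)\mid\psi^\star,U]=0$, then $\mathbb E\big(\mathbb E[F_\psi(O)\mid\psi,U]\big)^2\le4C^2I_k$.*

*Proof.* Part (i) is Pinsker's inequality. For (ii), let $\bar P$ be the law of $O$ and $P_\xi$ its law given $\psi^\star=\xi$. Fix $\xi$ and a value $u$ with $\bar P(U=u)>0$. Let $x$ and $y$ be the vectors $\sqrt{\bar P}$ and $\sqrt{P_\xi}$ restricted to $\{U=u\}$. View $F=F_\xi$ as a diagonal matrix.

By hypothesis, $\langle y,Fy\rangle=0$. Let $y'$ be the orthogonal projection of $x$ onto the span of $y$. Then $\langle y',Fy'\rangle=0$, $\|y'\|\le\|x\|$ and $\|x-y'\|\le\|x-y\|$. Hence
$$|\langle x,Fx\rangle|=|\langle x-y',F(x+y')\rangle|\le2C\|x\|\,\|x-y\| .$$
It follows that
$$\bar P(U=u)\,\mathbb E_{\bar P}[F\mid U=u]^2=\frac{\langle x,Fx\rangle^2}{\|x\|^2}\le4C^2\|x-y\|^2 .$$
Sum over $u$, use $\sum_o\big(\sqrt{\bar P(o)}-\sqrt{P_\xi(o)}\big)^2\le\operatorname{KL}(P_\xi\|\bar P)$, and average over $\xi\sim\nu$. ∎

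*Proof of Lemma 1.* Given $\mathcal F_k$, the baseline $f_j$ is a function of $M$.

For (3), take $U=(z_j^0,z_j^1)$ and $F_\xi=(b_j-p)(Y_j-r_{\xi,j}(z_j))$. The coin $b_j$ is independent of $(M,U)$, so
$$\mathbb E[F_{\psi^\star}\mid M,U]=\mathbb E[(b_j-p)f_j\mid M,U]=0 .$$
For the independent draw $\psi$,
$$\mathbb E[F_\psi\mid\psi,U]=\mathbb E[(b_j-p)Y_j\mid U]-p(1-p)\big(r_{\psi,j}(z_j^1)-r_{\psi,j}(z_j^0)\big).$$
Given $U$, the variance of this expression over $\psi$ is at most its second moment. Lemma 4(ii) and $p(1-p)\ge1/(4H)$ give (3).

For (4), take $U=(L,\chi)$, which is independent of $M$. Put $\bar f_\xi=\mathbb E[f_j\mid\psi^\star=\xi]$ and $F_\xi=Y_j-r_{\xi,j}(z_j)-\bar f_\xi$. Then $\mathbb E[F_{\psi^\star}\mid\psi^\star,U]=0$, while
$$\mathbb E[F_\psi\mid\psi,U]=\mathbb E[Y_j\mid U]-\mathbb E[r_{\psi,j}(z_j)\mid\psi,U]-\bar f_\psi .$$
Taking the variance over $\psi$ again gives (4), with $c_\xi=\bar f_\xi-\mathbb E\bar f_\psi$. ∎

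## D Proof of Lemma 2

We first recall linear decoupling. If $\chi,\xi$ are i.i.d. on a finite index set and $u_\xi,v_\chi\in\mathbb R^n$, then
$$\mathbb E|\langle u_\chi,v_\chi\rangle|\le\sqrt{n\,\mathbb E\langle u_\xi,v_\chi\rangle^2}.\tag{9}$$
Indeed, let $\Sigma=\mathbb Eu_\xi u_\xi^\top$. Then $|\langle u_\chi,v_\chi\rangle|\le\|u_\chi\|_{\Sigma^+}\|v_\chi\|_\Sigma$ and $\mathbb E\|u_\chi\|_{\Sigma^+}^2\le n$, so Cauchy–Schwarz gives (9).

**Lemma 5 (one bin).** *Let $\chi,\xi$ be i.i.d. with law $m$ on a finite index set. Give each index $\chi$ a function $r_\chi\in\mathcal R$, a pair $z_\chi$ and a number $t_\chi\in[0,\omega]$. For any function $y$, put $X_{\chi\xi}=r_\chi(z_\xi)-t_\chi-y(z_\xi)$. Then*
$$\mathbb E|X_{\chi\chi}|\lesssim\big(\mathbb EX_{\chi\xi}^2\big)^{1/2}+\omega^\alpha .$$

*Proof for $\mathcal R_g$.* If $z_\xi$ uses the default action, put $\widetilde X_{\chi\xi}=X_{\chi\xi}=-t_\chi-y(z_\xi)$. Otherwise put
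$$\widetilde X_{\chi\xi}=\langle\phi(z_\xi),\theta_\chi\rangle-\sum_{i=0}^qG^{(i)}(y(z_\xi))\,t_\chi^i/i! .$$
In the second case, $|X_{\chi\xi}|$ is within a factor 2 of $|\langle\phi(z_\xi),\theta_\chi\rangle-G(y(z_\xi)+t_\chi)|$. By (5), in both cases,
$$|X_{\chi\xi}|\le2|\widetilde X_{\chi\xi}|+2C_\alpha\omega^\alpha,\qquad|\widetilde X_{\chi\xi}|\le2|X_{\chi\xi}|+C_\alpha\omega^\alpha .$$
Each $\widetilde X_{\chi\xi}$ is the inner product of $(\theta_\chi,1,t_\chi,\dots,t_\chi^{q+1})$ with a vector that depends only on $\xi$. Apply (9).

*Proof for a general class, with $\alpha=1$.* Removing $t_\chi$ changes each entry by at most $\omega$, so assume $t_\chi=0$. Let $S^2=\mathbb EX_{\chi\xi}^2$, and let $\chi^\circ$ minimize $\mathbb E_\xi X_{\chi\xi}^2$. Put
$$Z_{\chi\xi}=(r_\chi-r_{\chi^\circ})(z_\xi),\qquad e_\chi=\mathbb E_\xi Z_{\chi\xi}^2+\omega^2 .$$
Then $\mathbb E|X_{\chi\chi}|\le\mathbb E|Z_{\chi\chi}|+S$ and $\mathbb Ee_\chi\le4S^2+\omega^2$.

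Partition the indices with $|Z_{\chi\chi}|>\omega$ into $O(\iota^2)$ dyadic cells
$$A=\{\chi:\ \epsilon<|Z_{\chi\chi}|\le2\epsilon,\ \ e/2\le e_\chi<e\},\qquad\epsilon\ge\omega .$$
For a cell $A$ and an integer $n$, list $z_\chi$ exactly $\lfloor nm(\chi)\rfloor$ times for each $\chi\in A$. The pairs $(r_\chi,r_{\chi^\circ})$ witness the hypothesis of (7) with $b=ne$. Dividing (7) by $n$ and letting $n\to\infty$ gives $m(A)\le De/\epsilon^2$.

Each cell therefore contributes at most $8D$ to $\mathbb E[Z_{\chi\chi}^2/e_\chi]$. By Cauchy–Schwarz,
$$\mathbb E|Z_{\chi\chi}|\le\omega+\sqrt{O(D\iota^2)\,(4S^2+\omega^2)} .\qquad∎$$

*Proof of Lemma 2.* Fix $s\in\mathcal S_0$ and put $m_\xi=\nu(\xi)\rho_\xi(s)$. Split $\Psi_0$ into at most $2\ell/\omega$ bins, so that $r_\xi(s,a'(s))$ varies by at most $\omega$ within each bin.

For a bin $A$ of positive mass, apply Lemma 5 to the normalized weights $m_\xi$, absorbing the left endpoint of the bin into $y$. Multiplying by the mass gives
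$$\sum_{\chi\in A}m_\chi|X_\chi(s,\pi_\chi(s))|\lesssim\Big(\sum_{\psi,\chi\in A}m_\psi m_\chi X_\psi(s,\pi_\chi(s))^2\Big)^{1/2}+\omega^\alpha\sum_{\chi\in A}m_\chi .$$
Summed over bins and states, the last terms total at most $\omega^\alpha$.

For the first terms, use $m_\psi\le\nu(\psi)\max_\xi\rho_\xi(s)$. Cauchy–Schwarz over bins, and then over states, bounds their sum by
$$\sum_s\Big(\frac{2\ell}\omega\max_\xi\rho_\xi(s)\sum_{\psi,\chi}\nu(\psi)\nu(\chi)\rho_\chi(s)X_\psi(s,\pi_\chi(s))^2\Big)^{1/2}\le\sqrt{\frac{2d\ell}\omega\,\mathbb EX_\psi(z)^2}.\qquad∎$$

## E Proofs of Lemma 3 and Theorem 2

### E.1 Proof of Lemma 3

All expectations are conditional on $\mathcal F_k$ and on the episode being a sampling episode. Write $h_+=\max\{h,1\}$. Since $(1-p)^H\ge\frac12$,
$$\Pr(L=h)\ge\frac1{4H}\qquad(0\le h\le H).$$
Conditioning on $L=h$ thus increases the mean of a nonnegative variable by a factor of at most $4H$.

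**Step 1: reduce to the final incumbent.** The event $\{L\le j\}$ depends only on the coins after step $j$. It is independent of $(M,z_j)$ and has probability at least $\frac12$. Gaps are nonnegative, so
$$\Delta_k\le2\,\mathbb E\sum_{j\ge L_+}\operatorname{gap}_j(z_j)=2\,\mathbb E\Big[V^\star_{L_+}(s_{L_+})-\sum_{j\ge L_+}r_j(z_j)\Big].$$
From step $L_+$ onward the agent follows $\pi_\chi$. Telescoping $V_\chi$ along these steps gives
$$\begin{aligned}\frac{\Delta_k}2\le{}&\mathbb E\big[V^\star_{L_+}(s_{L_+})-V_{\chi,L_+}(s_{L_+})\big]\\&+\mathbb E\sum_{j\ge L_+}\big[\langle\phi(z_j),w_{\chi,j}\rangle-P_j^MV_{\chi,j+1}(z_j)\big]\\&+\mathbb E\sum_{j\ge L_+}(r_{\chi,j}-r_j)(z_j).\end{aligned}$$

In the first term, replace $V^\star$ by $V_{\psi^\star}$ at cost $1/K$. Then replace $\psi^\star$ by $\psi$ using Lemma 4(i). Both $\psi$ and $\chi$ have law $\nu$ and are independent of $(L,s_{L_+})$. So this term is $\lesssim\sqrt{I_k}+1/K$.

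For the second term, except with probability $2\delta_k$ we have $M\in\mathcal C_k$ and $\chi=\psi(M')$ for some $M'\in\mathcal C_k$. In that case $\langle\phi(z_j),w_{\chi,j}\rangle$ is within $2/K$ of $P_j^{M'}V_{\chi,j+1}(z_j)$. Bound (8) applies to $V_{\chi,j+1}$, so this term is $\lesssim\sqrt{u_k}+1/K$. Here and below we use $\delta_k\le\sqrt{u_k}$.

In the third term, $r_j=r_{\psi^\star,j}$. Lemma 4(i) replaces it by $r_{\psi,j}$ at cost $\lesssim\sqrt{I_k}$. It remains to bound, for each $h$ and each $j\ge h_+$,
$$\mathbb E[\tilde r_{\chi,j}(z_j)\mid L=h]=\mathbb E[\tilde r_{\chi,j}(z_j)-\tilde r_{\chi,j}(z_j')\mid L=h]+\mathbb E[\tilde r_{\chi,j}(z_j')\mid L=h].\tag{10}$$

**Step 2: the contrast within a state.** Condition on $M$, on coins with $L=h$, and on all draws except $\chi_h$. Then $\chi=\chi_h$ still has law $\nu$.

The unplayed action at step $j$ is now a fixed function $a'(s_j)$. It is the challenger's rule if $j>h$, and the previous incumbent's rule if $j=h$. Let $\rho_\xi$ be the law of $s_j$ when $\chi=\xi$. These laws satisfy the coverage hypothesis of Lemma 2, by (6) if $j\ge2$ and trivially if $j=1$.

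Apply Lemma 2 with
$$X_\xi(s,a)=\tilde r_{\xi,j}(s,a)-\tilde r_{\xi,j}(s,a'(s)),$$
$$\Psi_0=\{\xi:r_{\xi,j}\in\mathcal R_j^k\},\qquad\mathcal S_0=\{s:(s,a'(s))\text{ is not wide}\}.$$
We have $|X_\xi|\le4$ and $\nu(\Psi\setminus\Psi_0)\le\delta_k$. Average over the conditioning, and use Jensen's inequality and (3). The first term of (10) is then
$$\lesssim\sqrt{(\ell/\omega)I_k}+\omega^\alpha+\kappa_k+\delta_k .$$

**Step 3: the contrast across states.** Throughout this step, condition on $L=h$. If $j=h_+$, then $z_j'$ is independent of $\chi$, so the second term of (10) is zero. Let $j>h_+$, and for fixed $\zeta,\xi\in\Psi$ put
$$\Gamma_M(\zeta,\xi)=\mathbb E[\tilde r_{\zeta,j}(z_j')\mid M,\chi=\xi].$$
The challenger $\chi_j$ is independent of the trajectory up to $s_j$. Linearity of the dynamics therefore gives
$$\Gamma_M(\zeta,\xi)=\Big\langle\mathbb E[\phi(z_{j-1})\mid M,\chi=\xi],\ \sum_s\mu_{j-1}(s)\,\mathbb E_{\chi_j\sim\nu}\,\tilde r_{\zeta,j}(s,\pi_{\chi_j,j}(s))\Big\rangle .$$
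So $\Gamma_M(\zeta,\xi)+c_\zeta$ has rank at most $d+1$. The variables $M,\chi,\psi$ are independent, and $c_\chi$ has mean zero. By (9) and Jensen's inequality,
$$\mathbb E\,\tilde r_{\chi,j}(z_j')=\mathbb E[\Gamma_M(\chi,\chi)+c_\chi]\le\sqrt{(d+1)\,\mathbb E\big(\Gamma_M(\psi,\chi)+c_\psi\big)^2}.$$

Write $\Gamma_M(\psi,\chi)+c_\psi=A_1+A_2+A_3$, where
$$\begin{aligned}A_1&=\mathbb E[\tilde r_{\psi,j}(z_j')-\tilde r_{\psi,j}(z_j)\mid M,\psi,\chi],\\A_2&=\mathbb E[\tilde r_{\psi,j}(z_j)\mid\psi,\chi]+c_\psi,\\A_3&=\mathbb E[\tilde r_{\psi,j}(z_j)\mid M,\psi,\chi]-\mathbb E[\tilde r_{\psi,j}(z_j)\mid\psi,\chi].\end{aligned}$$
By (3) and (4), $\mathbb EA_1^2+\mathbb EA_2^2\lesssim I_k$.

To bound $A_3$, note that the draws and coins determine a deterministic Markov policy $\pi$ that is independent of $M$. Let $M'$ be an independent posterior copy of $M$. Let $J_M$ be the mean of $\tilde r_{\psi,j}(z_j)$ when $\pi$ is run from $s_1^k$ with the dynamics of $M$. Jensen's inequality gives $\mathbb EA_3^2\le\mathbb E(J_M-J_{M'})^2$.

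Define $W_j(s)=\tilde r_{\psi,j}(s,\pi_j(s))$, and $W_i(s)=P_i^{M'}W_{i+1}(s,\pi_i(s))$ for $i<j$. Telescoping gives
$$J_M-J_{M'}=\sum_{i<j}\mathbb E^{M,\pi}\big[(P_i^M-P_i^{M'})W_{i+1}(z_i)\big].$$
The function $W_j$ is a combination of members of $\mathcal V$ with coefficients of $\ell_1$ norm at most 2. For $i<j$, we have $W_i(s)=\langle\phi(s,\pi_i(s)),v_i\rangle$ with $\|v_i\|\le2\sqrt d$. Thus (8) applies whenever $M,M'\in\mathcal C_k$, which fails with probability at most $2\delta_k$. Since $|J_M|\le2$, Jensen's inequality gives $\mathbb EA_3^2\lesssim u_k$.

The second term of (10) is therefore $\lesssim\sqrt{I_k}+\sqrt{u_k}$. Summing over $j$ and averaging over $h$ proves the lemma. ∎

### E.2 Proof of Theorem 2

A calibration episode agrees with a sampling episode until it meets a wide candidate. Each gap is at most $2H$, so the conditional regret of episode $k$ is at most $\Delta_k+2H^2\kappa_k$.

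Each episode is a sampling episode with probability $\frac12$. The chain rule for mutual information gives
$$\sum_k\mathbb EI_k\le2\log|\Psi|\lesssim1 .$$

Episode $k$ runs an experiment with conditional probability $\kappa_k/2$. At each experiment, two members of $\mathcal R_h^k$ differ by more than $\ell$. Their squared differences on the earlier experiments at that step sum to at most $4\gamma$. By (7),
$$\sum_k\mathbb E\kappa_k\le2H(4\gamma/\ell^2+1)D\lesssim\ell^{-2}.$$

Now sum Lemma 3 over $k$, and use $\sum_k\mathbb Eu_k\lesssim1$ and Cauchy–Schwarz. This proves (2) for the Bayesian regret under every finitely supported prior. By Section 5.1, one randomized algorithm satisfies (2) in every environment.

It remains to choose the parameters.

- For (a) with $\alpha\le2$, take $\omega=K^{-3/(5\alpha+2)}$ and $\ell=K^{-(\alpha+1)/(5\alpha+2)}$. All three terms of (2) equal $K^{(2\alpha+2)/(5\alpha+2)}$.
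- For (a) with $\alpha\ge2$, take $\omega=\ell=K^{-1/4}$. Each term is at most $\sqrt K$.
- For (b), take $\ell=2$ and $\omega=K^{-1/(2\alpha+1)}$. No experiment is run, and (2) is $O(K^{(\alpha+1)/(2\alpha+1)})$. ∎
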